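\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\T}{{\sf T}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\He}{{\rm He}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
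\newcommand{\R}{\mathbf{R}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Assumption}{Assumption}

\title{A Sharp Threshold for Gaussian Universality in Bayes-Optimal Classification of High-dimensional Linear Factor Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a linear factor mixture, a few latent factors carry the class label and all the others are noise. Mai and Liao showed that, with $n$ samples in dimension $p\asymp n$, the error of ridge-regularized empirical risk minimization does not depend on the law of the noise factors. This leaves open whether that law is useless for classification or is only left unused by these methods.

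We show that the answer changes at a sharp threshold, which we compute in the limit of weakly non-Gaussian noise factors with excess kurtosis $\kappa$. It lies at $n\kappa^2/p=24\lambda_c\approx33$, where $\lambda_c$ solves an explicit one-dimensional problem. Below the threshold, the Bayes error of an isotropic mixture with a Gaussian informative factor has exactly the limit of the equivalent Gaussian mixture. Above it, the Bayes error is strictly smaller. The same point is the information-theoretic threshold of independent component analysis in the proportional regime. The proof includes the exact solution of a spiked tensor model whose rank equals its dimension.
\end{abstract}

\section{Introduction}

Precise analyses of learning with many samples and many features are usually carried out for Gaussian data. They are then extended by a universality theorem, which says that only the class means and covariances matter \cite{HL,MS,Dandi}. Mai and Liao \cite{ML} found the limits of this principle for \emph{linear factor mixture models} (LFMMs), in which the feature vector is a linear image of a few informative factors and many independent noise factors. For ridge-regularized empirical risk minimization (ERM) with a convex loss, the laws of the informative factors matter. The laws of the noise factors do not, at any sample ratio $n/p$.

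Such theorems concern a class of algorithms. They do not say whether the Gaussian model describes the \emph{learning problem}, that is, the best error attainable from the data. There is reason for doubt. Non-Gaussian noise factors single out a basis of the noise subspace, and a learner who knew that basis could remove noise better than any linear filter. The basis, however, has about $p^2/2$ parameters, which is comparable to the number of observed scalars. Deciding whether it can be used is an inference problem of extensive rank, and the usual low-rank theory does not cover it.

\paragraph{Our Contributions.}
We consider noise factors of the form $\sqrt\varepsilon\,\zeta+\sqrt{1-\varepsilon}\,g$, with $g$ Gaussian and $\zeta$ any standardized bounded symmetric variable of nonzero excess kurtosis. Let $\kappa$ be the excess kurtosis of a factor and let $\lambda=n\kappa^2/(24p)$. In the first two results, $\varepsilon$ is small but stays \emph{fixed} as $n,p\to\infty$.
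\begin{enumerate}
\item Theorem~\ref{theo:main} gives a formula for the information carried by the noise factors and identifies a critical value $\lambda_c$. For $\lambda<\lambda_c$, the likelihood of the whole training set agrees, up to a factor $e^{o(p)}$, with that of a model with spherical noise. This holds for arbitrary informative factors and covariance. For $\lambda>\lambda_c$, the basis of noise factors can be partially recovered.
\item Theorem~\ref{theo:bayes} shows that $\lambda_c$ is also the threshold for universality of the Bayes error. Below it, \emph{no learning rule} improves on the Gaussian prediction. Above it, an explicit rule does, in a setting where ERM is universal by \cite{ML}.
\item Proposition~\ref{prop:any} shows that the breakdown is not special to small $\varepsilon$. It occurs at a finite sample ratio for every symmetric sub-Gaussian noise law other than the Gaussian.
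\end{enumerate}

Section~\ref{sec:background} reviews earlier work and Section~\ref{sec:setup} defines the model. Section~\ref{sec:results} states the threshold, Section~\ref{sec:universality} draws its consequences for classification, and Section~\ref{sec:conclusion} lists open questions. All proofs are in Appendix~\ref{sec:proofs}.

\paragraph{Notations.}
Vectors and matrices are bold. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_4$ for the entrywise $\ell^4$ norm. The standard Gaussian measure in any dimension is $\gamma$. In dimension one, $\varphi$ is its density, $\Phi$ its distribution function, and $\He_j$ are the monic Hermite polynomials. For a matrix $\Q$ we set
\[
\textstyle N_k(\Q)=\sum_lQ_{kl}^4,\qquad N(\Q)=\sum_kN_k(\Q)=\|\Q\|_4^4 .
\]
For $\U,\U'\in O(d)$, the \emph{overlap} $N(\U^\T\U')$ equals $d$ if the two bases agree up to order and signs. Its mean is $3d/(d+2)$ if they are independent and Haar distributed. ``With high probability'' (w.h.p.) means with probability tending to one.

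\section{Background on Universality and Optimal Inference}
\label{sec:background}

\paragraph{Universality of empirical risk minimization.}
Gaussian equivalence for ERM is proved in \cite{HL,MS,Dandi} by way of a central limit theorem for the predicted scores. After \cite{ML}, non-Gaussian score laws were obtained for concentrated data by Yaakoubi et al.\ \cite{YLTL}, in part heuristically, and by Zhang et al.\ \cite{ZLTL} under a Poincar\'e inequality. These works analyze a given optimization problem and give no lower bound for other learners. For Gaussian mixtures the Bayes error is known; see for instance \cite{Mignacco}.

\paragraph{Non-Gaussian factors in high dimensions.}
Auddy and Yuan \cite{AY} showed that independent component analysis (ICA) has sample complexity of order $p$, while low-degree methods need order $p^2$. Their results give rates and do not locate a transition. Bubeck and Ganguly \cite{BG} proved that Gram matrices with i.i.d.\ log-concave entries are universal in total variation when $n^3\ll p$, up to logarithms. For the related problem of extensive-rank matrix denoising, a universal phase and a transition out of it were predicted by non-rigorous methods in \cite{BCKO}; see also \cite{Semerjian}.

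\paragraph{Spiked tensor models.}
The mutual information of spiked tensors is known for rank one \cite{LMLKZ,JLM} and for fixed rank \cite{CMX}. We need the case of $d$ orthonormal spikes in dimension $d$. We borrow Guerra's interpolation \cite{Guerra}, the constrained-overlap upper bound of El Alaoui and Krzakala \cite{EK}, and the use of weak side information to localize a posterior \cite{EM}. Our reduction of samples to a Gaussian tensor is in the spirit of channel universality \cite{KXZ}. It needs a different proof, because one sample carries information of order $d$ here. We also adapt the noise conditioning of Perry, Wein and Bandeira \cite{PWB}.

\section{Problem Setup}
\label{sec:setup}

The covariance of an LFMM determines its noise loadings only up to a rotation. We take this rotation to be uniformly random.

\begin{Definition}[LFMM with generic noise loadings]\label{def:LFMM}
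Fix $q\ge0$ and put $d=p-q$. Let $\B\in\RR^{p\times p}$ be invertible, and draw $\U$ once from the Haar measure on $O(d)$. Given $\U$, the samples $(\x_i,y_i)$, $i\le n$, are i.i.d.\ copies of $(\x,y)$, where
\[
\x=\B\begin{bmatrix}\ba\\ \U\bxi\end{bmatrix}.
\]
The informative factors $\ba\in\RR^q$ and the label $y\in\{\pm1\}$ have an arbitrary joint law. The noise factors $\bxi\in\RR^d$ are i.i.d., symmetric and of unit variance. The three objects $(\ba,y)$, $\bxi$ and $\U$ are independent. We write $\PP$ for the law of the training set, averaged over $\U$.
\end{Definition}

The model of \cite{ML} corresponds to $a_k=ys_k+e_k$ and to the loading matrix $\V=\B\diag(\I_q,\U)$.

\begin{Assumption}[Noise factors]\label{ass:noise}
Each $\xi_k$ has the law of $\sqrt\varepsilon\,\zeta+\sqrt{1-\varepsilon}\,g$, where $g\sim\mathcal N(0,1)$ and $\zeta$ is an independent bounded symmetric variable with $\E\zeta^2=1$ and $\kappa_0=\E\zeta^4-3\ne0$. The excess kurtosis of $\xi_k$ is $\kappa=\varepsilon^2\kappa_0$.
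\end{Assumption}

Thus $\varepsilon$ is the share of variance due to the non-Gaussian source, which may for instance be uniform or Rademacher.

\begin{Assumption}[High-dimensional regime]\label{ass:regime}
As $p\to\infty$ with $\varepsilon$ fixed, $n/p\to\alpha=24\lambda/\kappa^2$ for some $\lambda>0$.
\end{Assumption}

One trace of non-Gaussianity is always visible, since $\|\bxi\|^2$ has variance $(2+\kappa)d$ instead of $2d$. Our reference model keeps this trace and removes every other one.

\begin{Definition}[Spherical equivalent]\label{def:sph}
The law $\bar\PP$ is defined as $\PP$, except that each sample receives its own independent Haar matrix.
\end{Definition}

Under $\bar\PP$ the samples are independent, and each noise vector is a standard Gaussian vector rescaled by $1+O_P(p^{-1/2})$.

\section{The Information Threshold of the Noise Factors}
\label{sec:results}

For $r\ge0$, let $\mu_r$ be the free additive convolution of $\frac12(\delta_{\sqrt r}+\delta_{-\sqrt r})$ with the semicircle law of variance one. Define
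\begin{equation}\label{eq:psi}
\psi(r)=\frac r2-\frac14-\iint\log|x-x'|\,\mu_r(dx)\mu_r(dx'),\qquad
F(\lambda)=\sup_{t\ge0}\Big\{\psi(4\lambda t^3)-\frac32\lambda t^4\Big\}.
\end{equation}
Then $F\ge0$, and $F(\lambda)>0$ exactly when $\lambda$ exceeds
\begin{equation}\label{eq:lambdac}
\lambda_c=\frac{27}{2048}\,\inf_{r>0}\frac{r^4}{\psi(r)^3}.
\end{equation}
We prove that $0<\lambda_c<1.45$. The large-$r$ expansion $\psi(r)\approx\frac r2-\frac14\log(2r)-\frac18-\frac1{32r}$ gives the approximate value $\lambda_c\approx1.37$, attained near $r=3.5$. No proof uses this approximation.

\begin{Theorem}[Threshold for the noise factors]\label{theo:main}
Fix the law of $\zeta$ and $\lambda>0$. There are $C,\varepsilon_0>0$ such that the following hold under Assumptions~\ref{ass:noise} and~\ref{ass:regime}, for every $\varepsilon\in(0,\varepsilon_0)$.
\begin{enumerate}
\item[(i)] $\limsup_{p\to\infty}\big|p^{-2}\KL(\PP\|\bar\PP)-F(\lambda)\big|\le C\varepsilon$.
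\item[(ii)] If $\lambda<\lambda_c$, then
\[
\frac1p\log\frac{d\PP}{d\bar\PP}\to0\quad\text{in $\PP$-probability},
\]
and every estimator $\hat\U\in O(d)$ has $\E N(\U^\T\hat\U)=o(p)$.
\item[(iii)] If $\lambda>\lambda_c$, there are $\delta>0$, independent of $\varepsilon$, and an estimator $\hat\U\in O(d)$ with $N(\U^\T\hat\U)\ge\delta p$ w.h.p.
\end{enumerate}
Estimators may depend on $\B$.
\end{Theorem}

For $q=0$ and $\B=\I_p$, this is the weak recovery threshold of ICA. Part (ii) is much finer than part (i): it works at scale $p$ instead of $p^2$, and has no error term in $\varepsilon$. Classification needs this precision, because the discriminant direction has only $p$ parameters.

\begin{Remark}[A collective transition]\normalfont
The function $F$ is the limiting normalized divergence from pure noise of a Gaussian $4$-tensor with $d$ orthonormal spikes, each of squared amplitude $\lambda d$ (Lemma~\ref{lem:tensor}). A single spike of that amplitude becomes detectable only at $\lambda\approx1.98$ \cite{LMLKZ,JLM}. Since $\lambda_c<1.45$, the full basis becomes recoverable while a lone spike would still be invisible.
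\end{Remark}

\section{Implications for Gaussian Universality in Classification}
\label{sec:universality}

\subsection{Universality for Arbitrary Learning Rules}

\begin{Corollary}[Transfer below the threshold]\label{cor:transfer}
In the setting of Theorem~\ref{theo:main}(ii), let $\mathcal E_p$ be events with $\bar\PP(\mathcal E_p)\le e^{-cp}$ for some $c>0$. Then $\PP(\mathcal E_p)\to0$.
\end{Corollary}

The event may concern the output of any algorithm, or its error on a held-out part of the sample. No convexity or stability is required.

\subsection{Universality of the Bayes Error and Its Breakdown}

We now take the isotropic model of \cite[Figure~1]{ML} with a Gaussian informative factor:
\begin{equation}\label{eq:iso}
\x=\V\begin{bmatrix}ys+g\\ \bxi\end{bmatrix},\qquad \V\text{ Haar on }O(p),\quad y\text{ uniform on }\{\pm1\},\quad g\sim\mathcal N(0,1),\quad s>0 .
\end{equation}
The learner knows $s$ and the noise law, but not $\V$. Let $R_p^*$ be the smallest probability of misclassifying a fresh sample, over all rules built from $n$ labeled samples. For Gaussian $\bxi$ its limit is
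\[
R_{\rm G}(\alpha)=\Phi\big(-s^2/\sqrt{s^2+1/\alpha}\,\big).
\]
By \cite[Corollary~2]{ML}, the ERM classifiers studied there have the same asymptotic error on \eqref{eq:iso} as on the Gaussian mixture. So none of them beats $R_{\rm G}(\alpha)$.

\begin{Theorem}[Threshold for universality of the Bayes error]\label{theo:bayes}
Fix the law of $\zeta$ and $\lambda\neq\lambda_c$. There is $\varepsilon_0>0$ such that, under Assumptions~\ref{ass:noise} and~\ref{ass:regime}, for every $\varepsilon\in(0,\varepsilon_0)$ and every $s>0$,
\[
\lim_{p\to\infty}R_p^*=R_{\rm G}(\alpha)\quad\text{if }\lambda<\lambda_c,\qquad\qquad
\limsup_{p\to\infty}R_p^*<R_{\rm G}(\alpha)\quad\text{if }\lambda>\lambda_c .
\]
\end{Theorem}

Below the threshold, the empirical class mean gives an optimal classifier. Above it, we estimate the basis of noise factors and correct the empirical mean by a nonlinear score in that basis, as in adaptive estimation of location \cite{Stone}. The same construction applies to strongly non-Gaussian noise.

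\begin{Proposition}[Breakdown for every non-Gaussian law]\label{prop:any}
In \eqref{eq:iso}, let the noise factors have any symmetric sub-Gaussian law of unit variance other than $\mathcal N(0,1)$. There is $\alpha_1<\infty$ such that $\limsup R_p^*<R_{\rm G}(\alpha)$ whenever $n/p\to\alpha\in(\alpha_1,\infty)$.
\end{Proposition}

\section{Concluding Remarks}
\label{sec:conclusion}

The irrelevance of the noise law found in \cite{ML} has two different explanations. Below a critical sample ratio, the data contain nothing that a classifier could use. Above it, they do, and ERM misses it.

We locate the critical ratio only to leading order as $\varepsilon\to0$. Its value for strongly non-Gaussian factors is open, and so is the exact Bayes error above it. Our rules above the threshold sample or optimize over $O(p)$, and we do not claim that they run in polynomial time. The lower bounds of \cite{AY} suggest that efficient learners remain universal at every fixed sample ratio.

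\appendix
\section{Proofs}
\label{sec:proofs}

Theorem~\ref{theo:main} is proved in Section~\ref{sec:proofmain}, and the results of Section~\ref{sec:universality} in Section~\ref{sec:proofbayes}.

\paragraph{Notations.}
The parameter $\varepsilon$ is small throughout. The constants $C,c>0$, and those in $O(\cdot)$, may depend on $\zeta$ and $\lambda$ but not on $\varepsilon$ or $d$. Those in $O_\varepsilon(\cdot)$ may depend on $\varepsilon$. The symbol $o(\cdot)$ refers to $d\to\infty$ with $\varepsilon$ fixed. We write $\rho_\varepsilon$ for the density of $\xi_k$ with respect to $\gamma$, $f_\varepsilon=\log\rho_\varepsilon$, and $\rho_\varepsilon(\x)=\prod_k\rho_\varepsilon(x_k)$. Other scalar functions act on vectors entrywise. A bar over a density denotes its average over rotations.

\subsection{Proof of Theorem~\ref{theo:main}}
\label{sec:proofmain}

\subsubsection{Main idea and key steps}

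Multiplying by $\B^{-1}$ separates $(\ba_i,y_i)$, which is independent of everything else and has the same law under $\PP$ and $\bar\PP$. We may therefore assume $\x_i=\U\bxi_i\in\RR^d$. The density of the sample with respect to $\gamma$ is
\[
L=\int\prod_{i=1}^n\rho_\varepsilon(\Q^\T\x_i)\,d\Q ,
\]
where $d\Q$ is the Haar measure. We put $D(n)=\E\log L$. The proof has five steps.
\begin{enumerate}
\item Identify $\psi$ as the divergence of a linear Gaussian observation of $\U$.
\item Identify $F$ as the divergence of a Gaussian observation of the tensor $\cT(\U)=\sum_k\bu_k^{\otimes4}$, where $\bu_k$ are the columns of $\U$.
\item Trade samples for tensor observations, which gives $D(n)/d^2=F(\lambda)+O(\varepsilon)+o(1)$.
\item Bound the part of $L$ due to overlaps below $\delta d$, to precision $e^{o(d)}$, for all $\lambda<3/2$.
\item For $\lambda<\lambda_c$, use Step~3 to show that this part carries the posterior.
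\end{enumerate}

\subsubsection{Preliminaries}

Given data $\cD$, we write $\U'$ for a draw from the posterior of $\U$, so that $\U,\U'$ are conditionally i.i.d. Suppose that the data include $\sqrt r\,S(\U)$ plus standard Gaussian noise. By the I-MMSE formula \cite{GSV}, their divergence from pure noise satisfies
\begin{equation}\label{eq:immse}
\partial_r\KL=\tfrac12\E\big\|\E[S(\U)\mid\cD]\big\|_F^2=\tfrac12\E\langle S(\U),S(\U')\rangle .
\end{equation}
Since $\langle\cT(\U),\cT(\U')\rangle=N(\U^\T\U')$, the mean overlap
\[
\Theta=\E N(\U^\T\U')=\E\big\|\E[\cT(\U)\mid\cD]\big\|_F^2\in[0,d]
\]
increases when data are added. We also use Talagrand's inequality $W_2^2(\mu,\gamma)\le2\KL(\mu\|\gamma)$ \cite{Talagrand}.

A log-Sobolev inequality with constant $\sigma^2$ implies \cite{AS}
\begin{equation}\label{eq:AS}
\|g-\E g\|_{L^k}\le C\sigma\sqrt k\,\|\nabla g\|_{L^k},\qquad k\ge2 .
\end{equation}
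Suppose that $\|\nabla g\|\le\Gamma$, where $\Gamma$ is $h$-Lipschitz and $\sigma^2h\le c$. Two applications of \eqref{eq:AS} bound its left side by $C\sigma\sqrt k\|\Gamma\|_{L^2}+C\sigma^2hk$. Hence \cite[Theorem~2.3]{BLM}
\begin{equation}\label{eq:second}
\log\E e^{g-\E g}\le C\sigma^2(\E\Gamma^2+\sigma^2h^2).
\end{equation}
These bounds apply with $\sigma=O(1)$ to probability measures $e^H\gamma$ with $\|\nabla^2H\|\le1/2$, and to products of laws on the unit circle with densities in $[2/3,4/3]$ \cite{BGL}. They apply to $SO(d)$ with $\sigma^2=C/d$ \cite{Meckes}, and so to functions on $O(d)$ that are invariant under changing the sign of a column. For such functions, \eqref{eq:second} gives
\begin{equation}\label{eq:haar}
\sup\|\nabla^2g\|\le c\ \text{ and }\ \E\|\nabla g\|^2\to0\quad\Longrightarrow\quad\E e^{d(g-\E g)}=e^{o(d)} .
\end{equation}
The function $\sqrt N$ is $2$-Lipschitz on $O(d)$, so $\E e^{CN}=O(1)$ for each fixed $C$ and large $d$. Finally, let $g(\Q)=\sum_{k,l}\phi(Q_{kl})$ with $|\phi''|\le a$ and $|\phi'(x)|\le ax^2$ on $[-1,1]$. Then
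\begin{equation}\label{eq:hess}
\|\nabla^2g\|\le2a\quad\text{on }O(d).
\end{equation}
To see this, differentiate along $\Q e^{u\boldsymbol\Omega}$ with $\boldsymbol\Omega$ skew, and note that the matrix $(\phi'(Q_{kl}))$ has norm at most $a$ by the Schur test.

\begin{Lemma}[The factor law]\label{lem:law}
\begin{enumerate}
\item[(a)] $\rho_\varepsilon=\sum_{j\ge0}\varepsilon^ja_j\He_{2j}/(2^jj!)$, with $a_0=1$, $a_1=0$, $a_2=\kappa_0/3$ and $|a_j|\le C^j$.
\item[(b)] $f_\varepsilon$ is even and $|f_\varepsilon''|\le C\varepsilon$. The function $f_\varepsilon-\kappa\He_4/24$ and its first two derivatives are bounded by $C\varepsilon^3(1+|x|)^6$.
\item[(c)] $\KL(\rho_\varepsilon\gamma\|\rho_{\varepsilon\sqrt b}\gamma)=\kappa^2(1-b)^2/48+O(\varepsilon^5)$ for $b\in[0,1]$.
\item[(d)] If $\|\bu\|\le1$ and $r=\bu^\T\bxi+\sqrt{1-\|\bu\|^2}\,g$, then
\[
\E\cos r-e^{-1/2}=(1+O(\varepsilon))\frac{\kappa\|\bu\|_4^4}{24\sqrt e},\qquad
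\E[r\sin r-\cos r]=-(1+O(\varepsilon))\frac{\kappa\|\bu\|_4^4}{6\sqrt e}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (a) is Mehler's formula, with $a_j=\E\He_{2j}(\zeta)/(2j-1)!!$.

For (b), let $\Lambda(u,v)=\log\E e^{u\zeta-v\zeta^2/2}$. Each derivative of $\Lambda$ is bounded because $\zeta$ is bounded, and
\[
f_\varepsilon(x)=-\tfrac12\log(1-\varepsilon)-\tfrac{\varepsilon x^2}{2(1-\varepsilon)}+\Lambda\big(\tfrac{\sqrt\varepsilon x}{1-\varepsilon},\tfrac\varepsilon{1-\varepsilon}\big).
\]
This gives the bound on $f_\varepsilon''$. Taylor's formula in $\sqrt\varepsilon$ with a sixth-order remainder gives the rest, the coefficients being read from (a).

For (c), put $\Delta=f_{\varepsilon\sqrt b}-f_\varepsilon$. The divergence is $\int(e^\Delta-1-\Delta)\rho_\varepsilon\,d\gamma$. Use (b), the bound $|f_\varepsilon|\le C\varepsilon(1+x^2)$, and $\int\He_4^2\,d\gamma=24$.

For (d), we have $\chi(t):=\E\cos(tr)=\exp(-t^2/2+\sum_k\vartheta(tu_k))$, where $\vartheta(a)=\log\E\cos(\sqrt\varepsilon a\zeta)+\varepsilon a^2/2$. On $[-1,1]$, $\vartheta(a)=(1+O(\varepsilon))\kappa a^4/24$ and $\vartheta'(a)=(1+O(\varepsilon))\kappa a^3/6$. The two quantities in (d) are $\chi(1)-e^{-1/2}$ and $-\chi'(1)-\chi(1)$.
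\end{proof}

\subsubsection{Step 1: the linear observation}

For $\R\succeq0$, let $d^2\psi_d(\R)$ be the divergence of $\sqrt d\,\U\R^{1/2}+\Z$ from $\Z$, where $\Z$ is a $d\times d$ standard Gaussian matrix. By invariance, $\psi_d(\R)$ depends only on the eigenvalues of $\R$. By \eqref{eq:immse}, $r\mapsto\psi_d(r\I)$ has derivative in $[0,1/2]$. Limits of the following kind appear in rotationally invariant denoising \cite{Troiani}; we include a proof.

\begin{Lemma}\label{lem:linear}
$\psi_d(r\I)\to\psi(r)$ locally uniformly, and $0<\lambda_c<1.45$.
\end{Lemma}

\begin{proof}
Let $\Y_r=\sqrt r\,\U+\Z/\sqrt d$, with density $\pi$ and singular values $\bs=(s_1>\dots>s_d)$. Writing ${\sf h}$ for differential entropy, we have $\psi_d(r\I)=r/2-d^{-2}({\sf h}(\Y_r)-{\sf h}(\Y_0))$. The density $\pi$ depends only on $\bs$, so $\bs$ has density $c_d\pi(\bs)\Delta(\bs)$ with $\Delta(\bs)=\prod_{i<j}(s_i^2-s_j^2)$. Thus
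\[
{\sf h}(\Y_r)={\sf h}(\bs)+\E\log\Delta(\bs)+\log c_d .
\]

First, ${\sf h}(\bs)=O(d\log d)$. The upper bound follows from $\E\|\bs\|^2=O(d)$. For the lower bound, $\|\nabla\log\pi\|\le d(\|\bs\|+\sqrt{rd})$. Put $\ell=d^{-3}(1+\|\bs\|)^{-1}$. If $\ell\ge t_1\ge\dots\ge t_d\ge0$, then $\pi(\bs+\bt)\ge\pi(\bs)/e$ and $\Delta(\bs+\bt)\ge\Delta(\bs)$. Integrating over $\bt$ shows that the density of $\bs$ is at most $e\,d!\,\ell^{-d}$.

Next, the symmetrized empirical law of $\bs$ tends to $\mu_r$ \cite{DS}. So $d^{-2}\E\log\Delta(\bs)\to\iint\log|x-x'|\,d\mu_rd\mu_r$, provided the singularity of the logarithm is uniformly integrable. To check this, let $w_i=(d+1-i)/d$. The function $\Y\mapsto\sum_iw_is_i(\Y)$ is convex and $\sqrt d$-Lipschitz. Where the singular values are distinct and positive, its Laplacian is \cite{CST}
\[
\sum_{i<j}\Big(\frac{w_i-w_j}{s_i-s_j}+\frac{w_i+w_j}{s_i+s_j}\Big).
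\]
The rest of its distributional Laplacian is nonnegative. Gaussian integration by parts therefore gives $\E\sum_{i<j}(w_i-w_j)/(s_i-s_j)\le d^2$. Since $x^{-1/3}\le a/x+a^{-1/2}$ for all $a,x>0$, we get $\E\sum_{i<j}(s_i-s_j)^{-1/3}=O(d^2)$, which suffices. The double integral equals $-1/4$ at $r=0$, so the limit is \eqref{eq:psi}.

Under $\mu_r$ the variable $x^2$ has variance $1+2r$. Among laws of variance $v$, the logarithmic energy is at most $\frac12\log v-\frac14$ \cite{HP}. By symmetry, the energy of $\mu_r$ is half that of the law of $x^2$. Hence $\psi(r)\ge\frac r2-\frac18-\frac14\log(1+2r)$. In particular $\psi(4)>1.3256$, which gives $\lambda_c<1.45$. On the other hand $\psi(r)\le r/2$, and Jensen's inequality gives $\psi_d(r\I)\le d^{-2}\log\E e^{rd\tr\U}\le Cr^2$. These two bounds give $\lambda_c>0$.
\end{proof}

\subsubsection{Step 2: the tensor observation}

Let $\mathcal Y=\sqrt{\lambda d}\,\cT(\U)+\mathcal W$, where $\mathcal W\in(\RR^d)^{\otimes4}$ is standard Gaussian. Let $d^2F_d(\lambda)$ be the divergence of $\mathcal Y$ from $\mathcal W$.

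\begin{Lemma}\label{lem:tensor}
$F_d(\lambda)\to F(\lambda)$.
\end{Lemma}

\begin{proof}
We use twice the inequality
\begin{equation}\label{eq:tangent}
x^4-4t^3x\ge-3t^4 .
\end{equation}

\emph{Lower bound.} Put $r=4\lambda t^3$. For $u\in[0,1]$, observe the tensor at strength $u\lambda$ and the linear channel at strength $(1-u)r$. By \eqref{eq:immse}, the $u$-derivative of the divergence is $\frac d2\E[\lambda N(\Q)-r\tr\Q]$, with $\Q=\U^\T\U'$. By \eqref{eq:tangent} on the diagonal, this is at least $-\frac32\lambda t^4d^2$. Hence $F_d(\lambda)\ge\psi_d(4\lambda t^3\I)-\frac32\lambda t^4$.

\emph{The overlap matrix is nearly positive semidefinite.} Let $\cD_r$ consist of $\mathcal Y$ and the path $(u\sqrt d\,\U+\mathbf W_u)_{u\le r}$, where $\mathbf W$ is a matrix Brownian motion. The martingale $\M_r=\E[\U\mid\cD_r]$ consists of contractions. Put $h=d^{-1/3}$. By orthogonality of increments, there is a deterministic $r\le d^{-1/6}$ with $\E\|\M_{r+h}-\M_r\|_F^2=o(d)$. Let $\U'$ be a posterior draw given $\cD_r$, and let $\Z=h^{-1/2}(\mathbf W_{r+h}-\mathbf W_r)$, which is independent of $\U'$. Then
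\[
\U-\M_{r+h}=-(hd)^{-1/2}\big(\Z-\E[\Z\mid\cD_{r+h},\U']\big),
\]
so $\E N((\U-\M_{r+h})^\T\U')\le48/h^2=o(d)$. Also $N((\M_{r+h}-\M_r)^\T\U')\le4\|\M_{r+h}-\M_r\|_F^2$. Thus $\E N((\U-\M_r)^\T\U')=o(d)$. Averaging over $\U'$, transposing and exchanging $\U$ with $\U'$ gives $\E N(\M_r^\T(\U'-\M_r))=o(d)$. Therefore
\begin{equation}\label{eq:psd}
\E N(\U^\T\U'-\M_r^\T\M_r)=o(d).
\end{equation}

\emph{Reduction to one overlap matrix.} Fix $\delta\in(0,1)$. A contraction has at most $d/\delta^4$ entries larger than $\delta^2$ in modulus, and the other entries contribute at most $\delta^4d$ to $N$. So the set of matrices $0\preceq\A\preceq\I$ contains a net of radius $C\delta d^{1/4}$ for $\|\cdot\|_4$, with $e^{o(d^2)}$ points.

Let $Z$ be the likelihood ratio of $\mathcal Y$, written as an integral over $\Q=\U^\T\U'$, and let $Z_\A$ be its restriction to $\mathcal B_\A=\{\|\Q-\A\|_4\le2C\delta d^{1/4}\}$. W.h.p.\ the log-likelihood of the Brownian observation is $O(\sqrt r\,d^2)=o(d^2)$, uniformly in $\U'$. So \eqref{eq:psd} gives $\log Z\le\max_\A\log Z_\A+o(d^2)$ w.h.p., where $\A$ runs over the net. By invariance we may take $\U=\I$. Each of these logarithms is then a $\sqrt\lambda\,d$-Lipschitz function of $\mathcal W$ (we discard null sets $\mathcal B_\A$). Gaussian concentration and a union bound give
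\[
d^2F_d(\lambda)\le\max_\A\E\log Z_\A+o(d^2).
\]

\emph{Interpolation.} We have $Z_\A=\int_{\mathcal B_\A}\exp(X(\Q)-\frac12\E X(\Q)^2+\lambda dN(\Q))\,d\Q$, where $X$ is a centered Gaussian process with covariance $\lambda dN(\Q_1^\T\Q_2)$. Put $R_{kl}=4\lambda A_{kl}^3$. By Schur's product theorem, $0\preceq\R\preceq4\lambda\I$. On $\mathcal B_\A$, H\"older's inequality gives
\[
\lambda N(\Q)\le\langle\R,\Q\rangle-3\lambda N(\A)+C\delta d .
\]
Let $X'(\Q)=\sqrt d\langle\Z,\Q\R^{1/2}\rangle$ with an independent $\Z$, and replace $X$ by $\sqrt u\,X+\sqrt{1-u}\,X'$. By Gaussian integration by parts, the $u$-derivative of the expected logarithm is an average of $-\frac d2(\lambda N(\Q_1^\T\Q_2)-\langle\R,\Q_1^\T\Q_2\rangle)$. By \eqref{eq:tangent} this is at most $\frac32\lambda dN(\A)$. At $u=0$ we use the last display and drop the restriction to $\mathcal B_\A$. This yields
\[
d^{-2}\E\log Z_\A\le\psi_d(\R)-\tfrac{3\lambda}{2d}N(\A)+C\delta .
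\]

\emph{The optimal $\R$ is scalar.} Let $r_1,\dots,r_d$ be the eigenvalues of $\R$. The Schatten norm of order $4/3$ is at most the entrywise norm of that order, so $N(\A)\ge\sum_k(r_k/4\lambda)^{4/3}$. It remains to maximize
\[
\psi_d(\diag(r_1,\dots,r_d))-\tfrac{3\lambda}{2d}\textstyle\sum_k(r_k/4\lambda)^{4/3}
\]
over $[0,4\lambda]^d$. By \eqref{eq:immse}, $\partial\psi_d/\partial r_k=\frac1{2d}\E\|\E[\bu_k\mid\text{data}]\|^2$, which is nondecreasing in every $r_l$. The objective is therefore supermodular, so the coordinatewise maximum of two maximizers is a maximizer. It is also symmetric. The coordinatewise maximum of all permutations of one maximizer is thus a constant maximizer. Hence
\[
F_d(\lambda)\le\max_{0\le t\le1}\big\{\psi_d(4\lambda t^3\I)-\tfrac32\lambda t^4\big\}+C\delta+o(1).
\]
Apply Lemma~\ref{lem:linear} and let $\delta\to0$.
\end{proof}

\subsubsection{Step 3: from samples to the tensor}

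\begin{Lemma}\label{lem:compare}
$|D(n)/d^2-F(\lambda)|\le C\varepsilon+o(1)$.
\end{Lemma}

\begin{proof}
Let $\cD$ consist of $j$ samples and a tensor observation of strength $k\kappa^2/(24d)$. Write $D(j,k)$ for its divergence from pure noise and $\Theta(j,k)$ for its mean overlap. We claim that $D(j,k+1)-D(j,k)$ and $D(j+1,k)-D(j,k)$ both lie within $C\varepsilon^5d$ of the interval
\begin{equation}\label{eq:interval}
\tfrac{\kappa^2}{48}\,[\Theta(j,k),\ \Theta(j+1,k+1)].
\end{equation}
For the first increment this is \eqref{eq:immse}.

The second increment is the mean divergence from $\gamma$ of the law of a new sample $\x$ given $\cD$. The vector $\x_t=\sqrt t\,\x+\sqrt{1-t}\,\g_0$, with $\g_0\sim\gamma$ independent, is a sample with parameter $\varepsilon t$. The gradient of its log-density with respect to $\gamma$ is a posterior mean. So de Bruijn's identity gives
\begin{equation}\label{eq:debruijn}
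D(j+1,k)-D(j,k)=\int_0^1\E\big\langle\U f_{\varepsilon t}'(\U^\T\x_t),\,\U'f_{\varepsilon t}'(\U'^\T\x_t)\big\rangle\frac{dt}{2t},
\end{equation}
where $\U'$ is a posterior draw given $(\cD,\x_t)$.

Since $\U,\U'$ are independent given $(\cD,\x_t)$, we have $I(\x_t;\U,\U'\mid\cD)\le2I(\x_t;\U\mid\cD)$. The mean divergence from $\gamma$ of the law of $\x_t$ given $(\cD,\U,\U')$ is therefore at most $2d\,\KL(\rho_{\varepsilon t}\gamma\|\gamma)\le C(\varepsilon t)^4d$. By Talagrand's inequality, there is $\g\sim\gamma$ independent of $(\U,\U')$ with $\E\|\x_t-\g\|^2\le C(\varepsilon t)^4d$. Lemma~\ref{lem:law}(b) now gives
\[
\big\|f_{\varepsilon t}'(\U^\T\x_t)-\tfrac{\kappa t^2}6\He_3(\U^\T\g)\big\|_{L^2}\le C(\varepsilon t)^3\sqrt d,
\]
and the same for $\U'$. The expectation in \eqref{eq:debruijn} is thus $\frac16\kappa^2t^4\E N(\U^\T\U')+O((\varepsilon t)^5d)$. This mean overlap lies between $\Theta(j,k)$ and $\Theta(j+1,k)$, which proves the claim.

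By \eqref{eq:interval},
\[
|D(j+1,k)-D(j,k+1)|\le\Theta(j+1,k+1)-\Theta(j,k)+C\varepsilon^5d .
\]
Summing over $(j,k)=(i+\ell,\,n-1-i+\ell)$ for $0\le i<n$ bounds $|D(n+\ell,\ell)-D(\ell,n+\ell)|$. Now average over $0\le\ell<\sqrt d$. The $\Theta$ terms telescope in $\ell$ and contribute at most $n\sqrt d$. Every increment of $D$ is $O(d)$, so removing the shift $\ell$ costs $O(d^{3/2})$. We obtain $|D(n,0)-D(0,n)|\le C\varepsilon^5nd+o(d^2)$. Since $n\varepsilon^4=O(d)$ and $F_d$ is $\frac12$-Lipschitz, Lemma~\ref{lem:tensor} finishes the proof.
\end{proof}

\subsubsection{Step 4: the contribution of small overlaps}

For $\bb\in[0,1]^d$, define
\[
\rho_{\varepsilon,\bb}(\x)=\prod_k\rho_{\varepsilon\sqrt{b_k}}(x_k),\qquad
K_\bb(\Q)=\int\rho_{\varepsilon,\bb}(\x)\rho_\varepsilon(\Q^\T\x)\,d\gamma .
\]
We first need bounds on $K_\bb$ that depend on the overlap but not on $d$. To get them, we write each factor as a Gaussian with a random \emph{complex} variance.

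For small $t\in\mathbb C$, let
\[
\phi_t(x)=(1+t)^{-1/2}\exp\Big(\frac{tx^2}{2(1+t)}\Big)=\sum_{j\ge0}\frac{t^j\He_{2j}(x)}{2^jj!}.
\]
Put $a_*=3\sup_{j\ge2}|a_j|^{1/j}$. Let the angle $\vartheta$ have density $1+2\sum_{j\ge2}b^{j/2}a_ja_*^{-j}\cos(j\vartheta)\in[2/3,4/3]$ with respect to the uniform law, and set $t=\varepsilon a_*e^{i\vartheta}$. Then $\E t^j=(\varepsilon\sqrt b)^ja_j$. In particular $\E t=0$ and $\E\phi_t=\rho_{\varepsilon\sqrt b}$. This formula also extends $\rho_{\varepsilon\sqrt b}$ analytically to small complex $\varepsilon$. For $\bT=\diag(\bt)$ with $\bt\in\mathbb C^{2d}$, a Gaussian integral gives
\begin{equation}\label{eq:det}
\int\prod_k\phi_{t_k}(x_k)\prod_l\phi_{t_{d+l}}((\Q^\T\x)_l)\,d\gamma=e^{\Xi(\bt)},\quad
\Xi(\bt)=-\tfrac12\tr\log(\I-\bT\J),\quad
\J=\begin{bmatrix}0&\Q\\ \Q^\T&0\end{bmatrix}.
\end{equation}

\begin{Lemma}\label{lem:det}
Let $\J$ be any real symmetric contraction with zero diagonal. Let $t_a$ be independent centered variables on a circle $|t|=\tau\le c$, with densities in $[2/3,4/3]$. Put $\G=(\I-\J\bT)^{-1}\J$ and $\Gamma=(\sum_a|G_{aa}|^2)^{1/2}$. On $\{\max_a|t_a|\le1/2\}$, we have $\|\nabla\Xi\|=\Gamma/2$ and $\Gamma$ is $4$-Lipschitz. Moreover, for $1\le k\le8$,
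\[
\E\Gamma^2\le C\tau^2N(\J),\qquad\|\E\G-\J\|_F^2\le C\tau^6N(\J),\qquad\E|e^{k\Xi}|\le e^{C\tau^4(1+N(\J))} .
\]
\end{Lemma}

\begin{proof}
The matrix $\G$ is symmetric with $\|\G\|\le2$, and $\partial_a\Xi=G_{aa}/2$, $\partial_cG_{ab}=G_{ac}G_{cb}$. The matrix $\mathbf S=(|G_{ab}|^2)$ has row sums at most $4$, so $\|\mathbf S\|\le4$. This proves the first two assertions.

Let $\G^{(a)}$ be $\G$ with $t_a$ set to zero. Then $G_{ab}=G^{(a)}_{ab}+t_aG^{(a)}_{aa}G_{ab}$, so $|G^{(a)}_{aa}|\le2|G_{aa}|$. Since $t_a$ is centered and independent of $\G^{(a)}$,
\begin{equation}\label{eq:cavity}
\E[t_aG_{ab}]=\E[t_a^2G^{(a)}_{aa}G_{ab}].
\end{equation}
With $\G=\J+\J\bT\G$, this gives $\|\E\G-\J\|_F^2\le16\tau^4\E\Gamma^2$. Let $\Lambda=\E\sum_{a,b}|G_{ab}|^4=\E\|\mathbf S\|_F^2$. Split each entry of $\G$ into its mean and its fluctuation, and use \eqref{eq:AS} with exponents $2$ and $4$:
\[
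\E\Gamma^2\le16\tau^4\E\Gamma^2+C\tau^2\Lambda,\qquad
\Lambda\le CN(\J)+C\tau^4\E\Gamma^2+C\tau^4\E\|\mathbf S^2\|_F^2 .
\]
As $\E\|\mathbf S^2\|_F^2\le16\Lambda$, the first two bounds follow for small $\tau$. Next, $\Xi(\bt)=\frac12\int_0^1\sum_at_aG_{aa}(u\bt)\,du$. So \eqref{eq:cavity} and the bound on $\E\Gamma^2$, applied to $u\bt$, give $|\E\Xi|\le C\tau^4N(\J)$. The last bound follows from \eqref{eq:second} with $\sigma=C\tau$ and $g=k\,{\rm Re}\,\Xi$.
\end{proof}

The next lemma gives the sharp constant on a chosen set of rows.

\begin{Lemma}\label{lem:rows}
If $b_k=1$ for all $k$ outside a set $A$, then
\[
\log K_\bb(\Q)\le C\varepsilon^4\Big(1+\sum_{k\notin A}N_k(\Q)\Big)+\sum_{k\in A}\Big(\frac{\kappa^2}{24}b_kN_k(\Q)+C\varepsilon^5\Big).
\]
\end{Lemma}

\begin{proof}
If $b_k=0$ on $A$, take $t_k=0$ for $k\in A$ in \eqref{eq:det}, delete these indices from $\J$, and apply Lemma~\ref{lem:det}.

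Now switch on the coordinates in $A$ one at a time. Switching on $k$ multiplies $K$ by $\E_\mu\rho_{\varepsilon\sqrt{b_k}}(x_k)$, where $\mu=e^H\gamma$ is the current integrand, normalized. Here $H$ is even and $\|\nabla^2H\|\le C\varepsilon$. With $\mathbf z=\Q^\T\x$,
\[
\textstyle\partial_kH=\sum_lQ_{kl}f_\varepsilon'(z_l),\qquad\partial_k^2H=\sum_lQ_{kl}^2f_\varepsilon''(z_l).
\]
Consider the marginal of $\mu$ on a subspace of dimension at most two. Its log-density with respect to $\gamma$ is even. The Hessian of this log-density is a conditional mean of $\nabla^2H$ plus a conditional covariance of $\nabla H$, so it is $O(\varepsilon)$ by the Poincar\'e inequality. The marginal density is thus $\exp(O(\varepsilon)(1+\|\cdot\|^2))$. In particular, fixed polynomials in $(x_k,z_l)$ have their Gaussian means up to $O(\varepsilon)$.

By Lemma~\ref{lem:law}(a), $(\rho_{\varepsilon\sqrt{b_k}}-1)\varphi=(v\varphi)''$, where $v=\kappa b_k\He_2/24+O(\varepsilon^3)$ in $L^8(\gamma)$. Two integrations by parts give
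\[
\E_\mu\rho_{\varepsilon\sqrt{b_k}}(x_k)-1=\E_\mu\big[v(x_k)\big(\partial_k^2H+(\partial_kH)^2\big)\big].
\]
The function $\partial_kH$ is odd, and its squared gradient is $\sum_lQ_{kl}^2f_\varepsilon''(z_l)^2$. So its $L^4(\mu)$ norm is $O(\varepsilon^2)$ by \eqref{eq:AS} and Lemma~\ref{lem:law}(b), and it contributes $O(\varepsilon^6)$. The other term is
\[
\frac{\kappa^2b_k}{48}\sum_lQ_{kl}^2\,\E_\mu[\He_2(x_k)\He_2(z_l)]+O(\varepsilon^5)=\frac{\kappa^2}{24}b_kN_k(\Q)+O(\varepsilon^5).\qedhere
\]
\end{proof}

For bounded overlaps we must also cancel the effect of the norms exactly. Put $\nu(\x)=(\|\x\|^2-d)/\sqrt{2d}$ and $c_\kappa=\kappa/(2+\kappa)$, and define
\[
w(\x)=\frac{e^{c_\kappa\nu^2/2}}{\sqrt{1+\kappa/2}}\,\mathbf 1_{\{|\nu|\le\log d\}},\qquad
m(\x)=\sqrt{1+\kappa/2}\;\cos^{2d}\Big(\frac{\sqrt{c_\kappa}\,\nu}{\sqrt{2d}}\Big)\ge0 .
\]
Up to the truncation, $w$ is the density ratio of $\mathcal N(0,1+\kappa/2)$ to $\mathcal N(0,1)$ at $\nu$. The function $m$ is an approximate inverse: $mw\to1$ uniformly on $\{|\nu|\le\log d\}$. Bernstein's inequality and the central limit theorem give $\int w\,d\gamma\to1$, and $\max_i|\nu(\x_i)|\le\frac12\log d$ w.h.p. By the law of large numbers,
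\begin{equation}\label{eq:lln}
\textstyle\frac1n\sum_i\log m(\x_i)\to\frac12\log(1+\kappa/2)-\kappa/4<0\quad\text{in probability.}
\end{equation}

\begin{Lemma}\label{lem:weighted}
Let $\tilde K_\bb(\Q)=\int m(\x)\rho_{\varepsilon,\bb}(\x)\rho_\varepsilon(\Q^\T\x)\,d\gamma$. Uniformly over $\Q$, and over $\bb$ with a bounded number of entries different from one,
\[
\tilde K_\bb(\Q)=1+\frac{\kappa^2}{24}\Big(\sum_kb_kN_k(\Q)-3\Big)+E_\bb(\Q)+o(1).
\]
Here $E_\bb$ has Haar mean zero and $|E_\bb|+\|\nabla E_\bb\|+\|\nabla^2E_\bb\|\le C\varepsilon^5e^{CN(\Q)}$. For the all-ones vector, $\E\|\nabla E_{\mathbf 1}\|^2\to0$.
\end{Lemma}

\begin{proof}
\emph{Analytic bounds.} The function $\tilde K_\bb$ is analytic in $\varepsilon$ on a small complex disc $|\varepsilon|\le\varepsilon_1$. We claim that on this disc, it and its first two derivatives in $\Q$ are bounded by $Ce^{CN(\Q)}$.

Let $\omega=i\sqrt{c_\kappa}\,d^{-1}\sum_{j\le2d}\sigma_j$, with independent uniform signs $\sigma_j$. Then $m(\x)=\sqrt{1+\kappa/2}\,\E e^{\omega(\|\x\|^2-d)/2}$. Multiplication by $e^{\omega x^2/2}$ turns $\phi_t$ into $(1-\omega(1+t))^{-1/2}\phi_{t^\omega}$, where $1+t^\omega=(1+t)/(1-\omega(1+t))$. Apply this to the first $d$ variables in \eqref{eq:det}. We obtain $\tilde K_\bb=\sqrt{1+\kappa/2}\,\E e^{\Upsilon+\Xi(\bt^\omega)}$, where $\Upsilon=\frac\omega2\sum_{k\le d}t_k+O(d|\omega|^2)$ does not depend on $\Q$. Since $\|\bt^\omega-\bt\|\le C\sqrt d|\omega|$, Lemma~\ref{lem:det} gives
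\[
|\Xi(\bt^\omega)-\Xi(\bt)|\le\Gamma(\bt)^2+Cd|\omega|^2 .
\]
Let dots denote derivatives along $\Q e^{u\boldsymbol\Omega}$, with $\boldsymbol\Omega$ skew and $\|\boldsymbol\Omega\|_F=1$. Put $\mathbf H=(\I-\bT\J)^{-1}\bT$, which equals $\J(\G-\J)\J$ because $\J^2=\I$. Then
\[
\dot\Xi=\tfrac12\tr(\mathbf H\dot\J),\qquad\ddot\Xi=\tfrac12\tr(\mathbf H\ddot\J)+\tfrac12\tr(\mathbf H\dot\J\mathbf H\dot\J).
\]
The Frobenius norm of $\dot\J$ and the nuclear norm of $\ddot\J$ are at most $2$. So $|\ddot\Xi|\le C$, the function $\dot\Xi$ is $C$-Lipschitz in $\bt$, and $|\E\dot\Xi(\bt)|\le C\sqrt{N(\Q)}$ by Lemma~\ref{lem:det}. The variables $\sqrt d\,\omega$, $d^{-1/2}\sum_{k\le d}t_k$ and $\Gamma-\E\Gamma$ are sub-Gaussian with constant $O(\varepsilon_1)$. H\"older's inequality proves the claim for small $\varepsilon_1$.

\emph{Taylor expansion.} Expand $m$, $\rho_{\varepsilon,\bb}$ and $\rho_\varepsilon$ in powers of $\varepsilon$. As $m$ is radial, a term of $\tilde K_\bb$ can depend on $\Q$ only if both densities contribute a nonconstant coefficient. These start at order $\varepsilon^2$. So the only such term of order at most four is $\frac{\kappa^2}{24}\sum_kb_kN_k(\Q)$. Let $E_\bb$ be the sum of the terms of order at least five, minus its Haar mean. Cauchy's estimates give the stated bounds on $E_\bb$. Since $\E\sum_kb_kN_k\to3$, the expansion follows once we show that $\E\tilde K_\bb\to1$.

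\emph{The mean.} We have $\E\tilde K_\bb=\int m\,\bar\rho_{\varepsilon,\bb}\,\bar\rho_\varepsilon\,d\gamma$. Normalized sums of i.i.d.\ variables with a density and finite variance converge to a Gaussian in total variation \cite{Prokhorov}. This persists if boundedly many summands are changed. Applied to $\nu$, it shows that $\bar\rho_{\varepsilon,\bb}-w\to0$ and $\bar\rho_\varepsilon-w\to0$ in $\gamma$-probability. By Gaussian hypercontractivity and Lemma~\ref{lem:det},
\begin{equation}\label{eq:radial}
\|\bar\rho_{\varepsilon,\bb}\|_{L^4(\gamma)}^2\le\|\bar\rho_{3\varepsilon,\bb}\|_{L^2(\gamma)}^2\le\E e^{C(1+N)}=O(1).
\end{equation}
Also $\int m^4d\gamma\le C\E e^{Cd|\omega|^2}=O(1)$. The integrand is thus uniformly integrable, and $\E\tilde K_\bb=\int w\,d\gamma+o(1)\to1$.

\emph{The mean squared gradient.} By Cauchy's estimates, it suffices to treat each Taylor coefficient of $\tilde K_{\mathbf 1}$ separately, with constants depending on its order. Such a coefficient is a finite sum of terms $\int m_i(\x)A_j(\x)A_{j'}(\Q^\T\x)\,d\gamma$. Here $m_i$ is a polynomial in $\nu$ with bounded coefficients, and $A_j$ is the coefficient of $\varepsilon^j$ in $\rho_\varepsilon(\x)$.

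The polynomial $A_j$ lies in the Hermite chaos of degree $2j$. Its homogeneous symbol $P_j(\ba)=\E A_j(\g+\ba)$ is the coefficient of $\varepsilon^j$ in $\E e^{\ba^\T\bxi-\|\ba\|^2/2}$. By the cumulant expansion, $P_j$ is a fixed combination of products of power sums $\sum_ka_k^{2r}$ with $r\ge2$. For $\ba$ uniform on the unit sphere, such a sum is $d^{1-r}(c_r+O(d^{-1/2}))$ in every moment, and $d^{1-r}\le d^{-r/2}$. So the spherical variance of $P_j$ is $O(d^{-j-1})$.

If $Y$ is a harmonic homogeneous polynomial of degree $\ell$, the chaos element with symbol $\|\ba\|^{2k}Y(\ba)$ has squared norm
\[
\prod_{a=1}^k2a(d+2\ell+2a-2)\prod_{a=0}^{\ell-1}(d+2a)\;\|Y\|^2_{L^2(S^{d-1})}=O(d^{k+\ell})\,\|Y\|^2_{L^2(S^{d-1})} .
\]
Take $k=j-\ell/2$. It follows that the component of $A_j$ of spherical degree $\ell\ge1$ has squared norm $O(d^{\ell/2-1})$. By hypercontractivity, the same holds for $m_iA_j$. The spherical harmonics of degree $\ell$ form an irreducible representation of dimension $\asymp d^\ell$. By Schur orthogonality, their contribution to the term above has second moment $O(d^{\ell-2}/d^\ell)=O(d^{-2})$. This contribution is a Laplace eigenfunction on $O(d)$ with eigenvalue $O(d)$, so its mean squared gradient is $O(1/d)$.
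\end{proof}

\begin{Lemma}\label{lem:small}
Let $\lambda<3/2$, and let $L_\delta$ be the integral defining $L$, restricted to $N(\U^\T\Q)\le\delta d$. There is $\delta>0$ such that, for all small $\varepsilon$, w.h.p.
\[
L_\delta\prod_im(\x_i)\le e^{o(d)} .
\]
\end{Lemma}

\begin{proof}
We may take $\U=\I$. Constants are chosen in the order $\theta,c_1,\eta,\delta,N_0,\varepsilon$.

\emph{Heavy entries.} The convex polynomial $G(x)=1-\frac52x+\frac13x^2+\frac74x^3+\frac15x^4$ has $G(0.6)=0.02392$ and $G'(0.6)=-0.0372$, so it is positive on $[0,1]$. Moreover $-\log(1-x)-3(x^2-x^4/2)\ge xG(x)$. The ratio of $3(x^2-x^4/2)$ to $-\log(1-x)$ is thus less than one on $(0,1)$, and it vanishes at both ends. Hence there are $\theta\in(1,2)$ and $c_1>0$ such that
\begin{equation}\label{eq:numeric}
\theta\lambda(x^2-x^4/2)+2c_1x\le-(1/2-c_1)\log(1-x),\qquad0\le x<1 .
\end{equation}

Call an entry of $\Q$ heavy if $|Q_{kl}|>\eta$. Let $M$ be the number of heavy entries, $X_k$ the sum of their squares in row $k$, and $A=\{k:X_k>0\}$. Take $\delta=c_1\eta^4/2$, so that $N\le\delta d$ implies $M\le c_1d/2$. Put $c_2=c_1\eta^2/4$ and $S=\lambda\sum_k(X_k^2-X_k^4/2)$. We claim that
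\begin{equation}\label{eq:heavy}
\E\big[e^{\theta d(S+2c_2M)};\,1\le M\le c_1d/2\big]\le e^{-c_2d}
\end{equation}
for large $d$. Fix a set of $M$ positions, $M_k$ of them in row $k$, and reveal the rows concerned one by one. Each is conditionally uniform on the unit sphere of a subspace of dimension $d'\ge d-M$. So its sum of squares over the chosen positions is dominated by a ${\rm Beta}(M_k/2,(d'-M_k)/2)$ variable $X$. The beta integral gives $\E(1-X)^{-(1/2-c_1)d}\le C^{M_k}$. If these positions are the heavy ones, then $\sum_kX_k\ge\eta^2M$. By \eqref{eq:numeric} and a union bound, the left side of \eqref{eq:heavy} is at most $\sum_{M\ge1}(Cd^2e^{-c_1\eta^2d})^M$. This proves the claim.

\emph{Light entries.} Let $N^\eta(\Q)=\sum_{k,l}Q_{kl}^4\chi(Q_{kl}/\eta)$, where $\chi$ is a smooth even cutoff with values in $[0,1]$, equal to one on $[-1,1]$ and supported in $[-2,2]$. Then $\E N^\eta\le3$ and $\E\|\nabla N^\eta\|^2=O(1/d)$, and the Hessian is $O(\eta)$ by \eqref{eq:hess}. Given $C_1$, \eqref{eq:haar} shows that for $\eta$ small enough
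\begin{equation}\label{eq:light}
\E e^{ad(N^\eta-3)}\le e^{o(d)},\qquad0\le a\le C_1 .
\end{equation}
The value of $C_1$ needed below depends only on $\zeta$ and $\theta$.

\emph{Conditioning.} Let $\mathcal G$ be the event that, for every $k$ and every $b\in(1-\varepsilon\mathbb Z)\cap[0,1]$,
\[
\sum_i\log\frac{\rho_\varepsilon(x_{ik})}{\rho_{\varepsilon\sqrt b}(x_{ik})}\le d\Big(\frac\lambda2(1-b)^2+C\varepsilon\Big).
\]
It holds w.h.p.\ by Lemma~\ref{lem:law}(c) and Bernstein's inequality. Given $\Q$, let $b_k$ be the grid point nearest to $1-X_k^2$, so that $b_k=1$ off $A$. On $\mathcal G$, the density of the sample satisfies
\begin{equation}\label{eq:tilt}
\prod_i\rho_\varepsilon(\x_i)\le\exp\Big(\frac{\lambda d}2\sum_k(1-b_k)^2+C\varepsilon dM\Big)\prod_i\rho_{\varepsilon,\bb}(\x_i).
\end{equation}
The heavy entries of row $k$ contribute at most $X_k^2$ to $N_k$. Therefore
\begin{equation}\label{eq:choice}
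\lambda\sum_k\big(b_kN_k+\tfrac12(1-b_k)^2\big)\le S+\lambda N^\eta+C\varepsilon M .
\end{equation}
We split $\{N\le\delta d\}$ into three regions. In each we bound the expectation on $\mathcal G$ through \eqref{eq:tilt}. Markov's inequality then proves the lemma.

\emph{Region $N_0<N\le\delta d$.} We may drop $\prod_im(\x_i)$, which is at most one w.h.p.\ by \eqref{eq:lln}. By Lemma~\ref{lem:rows} and \eqref{eq:choice}, the expected integrand is at most $\exp(d(S+c_2M+C+CN^\eta))$ for small $\varepsilon$. Since $N\le N^\eta+M$, we have $\mathbf 1_{\{N>N_0\}}\le\exp(c_2d(N^\eta+M-N_0))$. Apply H\"older's inequality with exponent $\theta$, together with \eqref{eq:heavy} and \eqref{eq:light}. The region contributes at most $\exp(C'd-c_2N_0d+o(d))$, with $C'$ independent of $N_0$. This tends to zero for a large constant $N_0\ge4$.

\emph{Region $N\le N_0$ and $M\ge1$.} Here $M\le N_0/\eta^4$, so Lemma~\ref{lem:weighted} applies. Use $\tilde K_\bb^n\le e^{n(\tilde K_\bb-1)}$ and $n|E_\bb|\le C\varepsilon e^{CN_0}d$. For small $\varepsilon$, the expected integrand is at most $\exp(d(S+c_2M+\lambda(N^\eta-3))+o(d))$. By H\"older's inequality, \eqref{eq:heavy} and \eqref{eq:light}, the contribution tends to zero.

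\emph{Region $N\le N_0$ and $M=0$.} Here $\bb=\mathbf 1$ and $N=N^\eta$. The expected integrand is at most $\exp(\lambda d(N^\eta-3)+dg+o(d))$, where $g=\frac ndE_{\mathbf 1}\,\chi(N/N_0)$. By Lemma~\ref{lem:weighted} and \eqref{eq:hess}, the Hessian of $g$ is at most $C\varepsilon e^{CN_0}$ everywhere. The cutoff differs from one only on an event of exponentially small probability, so $\E g\to0$ and $\E\|\nabla g\|^2\to0$. The Cauchy--Schwarz inequality, \eqref{eq:haar} and \eqref{eq:light} bound the contribution by $e^{o(d)}$.
\end{proof}

\subsubsection{Step 5: conclusion}

We need two more facts. First, the law of $L$ given $\U$ does not depend on $\U$, and $\|\nabla_{\x_i}\log L\|\le C\varepsilon\|\x_i\|$. So the Poincar\'e inequality gives
\begin{equation}\label{eq:var}
{\rm Var}(\log L)=O_\varepsilon(d^2).
\end{equation}

Second, let $\Theta(j)$ be the mean overlap given $j$ samples, and let $\U'$ be a posterior draw given these samples. The function $\x\mapsto\sum_k\cos(\bu_k'^\T\x)$ is $\sqrt d$-Lipschitz. By Lemma~\ref{lem:law}(d), its mean at $\x_{j+1}$ differs from its Gaussian mean by at least $c\varepsilon^2\Theta(j)$. Talagrand's inequality for the law of $\x_{j+1}$ given the first $j$ samples yields $\varepsilon^4\Theta(j)^2\le Cd\,(D(j+1)-D(j))$. Since $\Theta$ is nondecreasing,
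\begin{equation}\label{eq:theta}
\Theta(n)^2\le\frac{Cd\,D(n')}{\varepsilon^4(n'-n)}\qquad\text{for }n'>n .
\end{equation}

\emph{Proof of (i).} We have $\KL(\PP\|\bar\PP)=D(n)-nD(1)$, and $D(1)=O(1)$ by \eqref{eq:radial}. Apply Lemma~\ref{lem:compare}.

\emph{Proof of (ii).} Choose $\lambda<\lambda'<\lambda''<\lambda_c$, with corresponding sample sizes $n<n'<n''$. Lemma~\ref{lem:small} applies to all three, because $\lambda_c<3/2$. Since $F(\lambda'')=0$, Lemma~\ref{lem:compare} and \eqref{eq:theta} give $\Theta(n')\le C\sqrt\varepsilon\,d$ for large $d$.

The quantity $1-L_\delta/L$ is the posterior probability of an overlap above $\delta d$, so its mean is at most $\Theta/(\delta d)$. Thus, for small $\varepsilon$ and $n'$ samples, $L\le2L_\delta$ with probability at least $1/2$. By Lemma~\ref{lem:small} and \eqref{eq:lln}, $\log L\le O_\varepsilon(d)$ with probability at least $1/3$. Then \eqref{eq:var} forces $D(n')=O_\varepsilon(d)$.

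A second use of \eqref{eq:theta} now gives $\Theta(n)=O_\varepsilon(\sqrt d)$. So with $n$ samples, $L\le2L_\delta$ w.h.p. Lemma~\ref{lem:small} yields
\begin{equation}\label{eq:final}
L\le e^{o(d)}\prod_iw(\x_i)\qquad\text{w.h.p.}
\end{equation}

We have $d\PP/d\bar\PP=L/\prod_i\bar\rho_\varepsilon(\x_i)$. The norms $\|\x_i\|$ are independent under $\PP$, so
\[
\E\prod_i\frac{w(\x_i)}{\bar\rho_\varepsilon(\x_i)}=\Big(\int w\,d\gamma\Big)^n=e^{o(d)} .
\]
With \eqref{eq:final}, this shows that $\log(d\PP/d\bar\PP)\le o(d)$ w.h.p. The matching lower bound follows from $\E[d\bar\PP/d\PP]\le1$. Finally, every estimator satisfies
\[
\E N(\U^\T\hat\U)=\E\big\langle\E[\cT(\U)\mid\x_1,\dots,\x_n],\cT(\hat\U)\big\rangle\le\sqrt{d\,\Theta(n)}=o(d).
\]

\emph{Proof of (iii).} Here $F(\lambda)>0$. Lemma~\ref{lem:rows} with $A=\emptyset$ gives $\E L_\delta\le\exp(Cd(1+\delta d))$ for every $\delta$. Combine this with Lemma~\ref{lem:compare} and \eqref{eq:var}. For $\delta$ small, independently of $\varepsilon$, and for $\varepsilon$ small,
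\begin{equation}\label{eq:gap}
L_\delta/L\le e^{-F(\lambda)d^2/2}\qquad\text{w.h.p.}
\end{equation}
So a posterior draw has overlap at least $\delta d$ w.h.p. This proves Theorem~\ref{theo:main}.\qed

\subsection{Proofs of the Results on Classification}
\label{sec:proofbayes}

In this section, constants may also depend on $s$, $\alpha$ and the noise law.

\subsubsection{Proof of Corollary~\ref{cor:transfer}}

We have $\PP(\mathcal E_p)\le\PP(d\PP/d\bar\PP>e^{cp/2})+e^{cp/2}\bar\PP(\mathcal E_p)\to0$.\qed

\subsubsection{From an estimated basis to a better classifier}

In the model \eqref{eq:iso}, symmetry lets us write $y_i\x_i=\bmu+\V\e_i$. Here $\bmu=s\bv$, the vector $\bv$ is the first column of $\V$, and the $\e_i$ are i.i.d.\ copies of $\e=(g,\bxi)$. Let $h$ be an odd function with $h,h',h''$ bounded. For $\hat\U\in O(p)$ with columns $\hat\bu_j$, define
\[
\Delta_h(\hat\U)=\frac1p\sum_j\E_\e\big[r_jh(r_j)-h'(r_j)\big],\qquad r_j=\hat\bu_j^\T\V\e .
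\]

\begin{Lemma}\label{lem:classifier}
Let the noise factors be symmetric and sub-Gaussian, and let $n/p\to\alpha$. The rule $\sign(\x^\T\sum_iy_i\x_i)$ has error tending to $R_{\rm G}(\alpha)$. Suppose that $\hat\U$ is computed from the first $n_1$ samples, where $n_1/n$ has a limit in $(0,1)$, and that $\Delta_h(\hat\U)\ge\Delta_0>0$ w.h.p. Then $\limsup R_p^*<R_{\rm G}(\alpha)$.
\end{Lemma}

\begin{proof}
Let $\hat\bmu$ be the mean of $y_i\x_i$ over $i>n_1$. We use the rule $\sign(\bbeta^\T\x)$, where
\[
\bbeta=\frac1n\sum_{i\le n}y_i\x_i-\frac\theta n\sum_{i>n_1}\hat\U\,h\big(\hat\U^\T(y_i\x_i-\hat\bmu)\big),\qquad\theta\ge0 .
\]
Work in coordinates where $\V=\I$. Put $r_{ij}=\hat\bu_j^\T\e_i$ and $b_j=\E_\e h'(r_j)$, and let $\bar r_j$ be the mean of $r_{ij}$ over $i>n_1$. By Taylor's formula, the means of $h(r_{ij}-\bar r_j)$ and of $h(r_{ij})-b_jr_{ij}$ over $i>n_1$ differ by $O(1/n)$ in $L^2$. So, up to a vector whose norm tends to zero,
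\[
\bbeta-\bmu=\frac1n\sum_{i\le n_1}\e_i+\frac1n\sum_{i>n_1}\mathbf z_i,\qquad
\mathbf z_i=\e_i-\theta\sum_j\big(h(r_{ij})-b_jr_{ij}\big)\hat\bu_j .
\]
Given $\hat\U$ and the first $n_1$ samples, the $\mathbf z_i$ are i.i.d.\ and centered, with
\[
\E\|\mathbf z_i\|^2\le p\,(1-2\theta\Delta_h(\hat\U)+C\theta^2).
\]

Their covariance has bounded norm. Indeed, let $G(\e)=\sum_jc_jh(\hat\bu_j^\T\e)$ with $\|\mathbf c\|=1$. Then $\|\nabla G\|\le C$ and $|\partial_k^2G|\le H_k:=C\sum_j|c_j|\hat U_{kj}^2$. We have $\sum_kH_k^2\le C$, because $(\hat U_{kj}^2)$ is doubly stochastic. Compare $G(\e)$ with its value at $e_k=0$. The Efron--Stein inequality and Taylor's formula give ${\rm Var}\,G\le C\E\|\nabla G\|^2+C\sum_kH_k^2\le C$.

It follows that $\|\frac1n\sum_i\mathbf z_i\|^2$ has conditional variance $O(1/n)$, and that the two sums are asymptotically orthogonal. For small $\theta>0$, there is thus $c>0$ with $\|\bbeta-\bmu\|^2\le(1-c)/\alpha$ w.h.p. For $\theta=0$, $\|\bbeta-\bmu\|^2\to1/\alpha$.

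Since $|G|\le C\sqrt p$, each coordinate of $\mathbf z_i$ has fourth moment $O(p)$. Hence $\|\bbeta-\bmu\|_4\to0$ in probability. The first coordinate of a fresh $\e$ is Gaussian, and the other coordinates of $\bbeta$ are uniformly small. By Lindeberg's theorem, the conditional error of the rule is $\Phi(-s^2/\sqrt{s^2+\|\bbeta-\bmu\|^2})+o_P(1)$. Both assertions follow.
\end{proof}

\subsubsection{Proof of Theorem~\ref{theo:bayes}}

\emph{Below the threshold.} Lemma~\ref{lem:classifier} gives $\limsup R_p^*\le R_{\rm G}(\alpha)$. For the converse, fix any learning rule and condition on its internal randomness. Choose $\lambda'\in(\lambda,\lambda_c)$, with sample size $n'$, and use the last $n'-n$ samples as a test set.

Let $\PP$ now denote the joint law of $\bv$ and the $n'$ samples, and let $\GG$ be the same law with Gaussian noise factors. Then $d\PP/d\GG$ is $L$, evaluated at the projections of the samples on $\bv^\perp$, with $d=p-1$. W.h.p.\ these projections change each $\nu(\x_i)$ by $O(d^{-1/2}\log d)$. So in \eqref{eq:final} we may compute $w$ from the full norm $\|\x_i\|$, which does not involve $\bv$. Normalize this weight, by a factor $1+o(1)$, to have mean one under $\GG$, and put $\tilde\GG=\prod_iw(\x_i)\cdot\GG$. Then $d\PP/d\tilde\GG\le e^{o(p)}$ w.h.p.\ under $\PP$. As in Corollary~\ref{cor:transfer}, events of exponentially small $\tilde\GG$-probability have vanishing $\PP$-probability.

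Under $\tilde\GG$, the vector $\bv$ is uniform on the sphere and the samples are i.i.d.\ given $\bv$. The posterior of $\bv$ given the training set has density proportional to $e^{s\bv^\T\mathbf m}$, where $\mathbf m=\sum_{i\le n}y_i\x_i$. Put $\varrho=\sqrt{s^2+1/\alpha}$. Let $\mathcal A$ be the event $|\|\mathbf m\|/n-\varrho|\le p^{-1/4}$, which holds w.h.p.\ under $\PP$. The cosine $t=\bv^\T\mathbf m/\|\mathbf m\|$ has posterior density proportional to $(1-t^2)^{(p-3)/2}e^{s\|\mathbf m\|t}$. On $\mathcal A$, it therefore concentrates exponentially at the solution $t=s/\varrho$ of $t/(1-t^2)=\alpha s\varrho$. Given $t$, the rest of $\bv$ is uniform on a sphere.

Let $\mathcal R(\bv)$ be the test error of the trained classifier under $\tilde\GG(\cdot\mid\bv)$. Since $w$ has bounded second moment, the Cauchy--Schwarz inequality shows that $\mathcal R$ is $C$-Lipschitz in $\bv$, whatever the classifier. On $\mathcal A$, it thus concentrates exponentially around its posterior mean.

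That mean is minimized by the classifier $\sign(\mathbf m^\T\x)$, because the predictive probability of the label $y$ is proportional to an increasing function of $\|\mathbf m+y\x\|$. Under $\GG(\cdot\mid\bv)$, the variable $\nu(\x)$ is asymptotically independent of any fixed projection of $y\x$. So this classifier has error $\Phi(-st)+o(1)$, whose posterior mean on $\mathcal A$ is $R_{\rm G}(\alpha)+o(1)$.

Fix $\eta>0$. Consider the event that $\mathcal A$ holds and that the error rate on the test set is below $R_{\rm G}(\alpha)-\eta$. By the above and Hoeffding's inequality, its $\tilde\GG$-probability is exponentially small, so its $\PP$-probability tends to zero. The mean of that error rate under $\PP$ is the error of the rule. Hence $\liminf R_p^*\ge R_{\rm G}(\alpha)-\eta$.

\emph{Above the threshold.} Choose $\lambda_1\in(\lambda_c,\lambda)$, with sample size $n_1$. Draw $\hat\U\in O(p)$ with density proportional to $\prod_{i\le n_1}\rho_\varepsilon(\hat\U^\T y_i\x_i)$.

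Replacing the first factor of $y_i\x_i$ by an independent noise factor gives a pure ICA sample $\x_i^\circ$ in dimension $p$, with basis $\V$ and $\E\|y_i\x_i-\x_i^\circ\|^2=O(1)$. Since $|f_\varepsilon'(x)|\le C|x|$, this replacement changes the log-weights by at most
\[
\textstyle C\sum_i(\|\x_i\|+\|\x_i^\circ\|)\,\|y_i\x_i-\x_i^\circ\|=O_P(p^{3/2}),
\]
uniformly on $O(p)$. So \eqref{eq:gap}, in dimension $p$, gives $N(\V^\T\hat\U)\ge\delta p$ w.h.p. Take $h=-\sign(\kappa)\sin$. By Lemma~\ref{lem:law}(d), $\Delta_h(\hat\U)\ge c|\kappa|(\delta-1/p)$ w.h.p. Lemma~\ref{lem:classifier} finishes the proof.\qed

\subsubsection{Proof of Proposition~\ref{prop:any}}

By Stein's characterization of the Gaussian law, there is a smooth compactly supported $h$ with $\Delta_1=\E[\xi_1h(\xi_1)-h'(\xi_1)]>0$. By symmetry we may take $h$ odd. The function $G(r)=rh(r)-h'(r)$ is bounded and Lipschitz. With $n_1=\lfloor n/2\rfloor$, let $\hat\U$ maximize
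\[
\frac1{pn_1}\sum_{j\le p}\sum_{i\le n_1}G(\hat\bu_j^\T y_i\x_i)
\]
over $O(p)$. Removing $\bmu$ from the samples changes this objective by $O(p^{-1/2})$, because $\sum_j|\hat\bu_j^\T\bmu|\le s\sqrt p$. By symmetrization, contraction and bounded differences \cite{BLM}, w.h.p.
\[
\sup_{\|\bu\|=1}\Big|\frac1{n_1}\sum_{i\le n_1}G(\bu^\T\e_i)-\E G(\bu^\T\e)\Big|\le\frac{C_h}{\sqrt\alpha},
\]
where $C_h$ depends only on $h$. Comparing $\hat\U$ with $\V$ gives $\Delta_h(\hat\U)\ge\Delta_1-2C_h/\sqrt\alpha-o(1)$ w.h.p. For $\alpha>\alpha_1=(2C_h/\Delta_1)^2$, Lemma~\ref{lem:classifier} applies.\qed

\end{document}
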